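# Budgeted Matching Pursuit: Greedy Sparse Recovery under the Conditions of Basis Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Generalized orthogonal matching pursuit (gOMP) recovers $K$-sparse signals in $O(K)$ iterations under the restricted isometry property, whereas basis pursuit (BP) succeeds under much weaker conditions. We show that the conditions of BP suffice for greedy selection, once the projection step of gOMP is replaced by a convex program on the selected columns. Let the measurement matrix have columns of norm at most one. Every signal that BP recovers has a dual certificate, of some norm $\tau$, whose off-support correlations are at most some $\rho<1$. With one parameter set according to $\rho$, the proposed algorithm recovers that signal exactly in $O(K+\tau^2/(1-\rho)^2)$ iterations, regardless of the dimensions and of the magnitudes of its entries. For $K\ge8$ and $\tau^2\ge2K$, this order is optimal among deterministic algorithms that see one most correlated column per iteration. Under the robust null space property, the algorithm attains the standard error bound of BP up to absolute constants, while gOMP can miss the entire support. For a fixed signal with $K\le n/2$, $O(K)$ iterations suffice with high probability when the number of Gaussian measurements exceeds the Donoho–Tanner threshold by any fixed factor.**

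***Index Terms*—Compressive sensing, greedy algorithms, basis pursuit, dual certificate, null space property, stable recovery**

## I. Introduction

Greedy pursuit and $\ell_1$-minimization are the two standard ways to recover a $K$-sparse vector $\mathbf x\in\mathbb R^n$ from measurements

$$\mathbf y=\mathbf{\Phi x}+\mathbf v,\tag{1}$$

where $\mathbf\Phi\in\mathbb R^{m\times n}$ and $\mathbf v$ is noise. Orthogonal matching pursuit (OMP) builds a list of columns, each time adding the column most correlated with the least squares residual. Its generalization gOMP adds $N$ columns at a time [3]. Basis pursuit (BP) [5] minimizes $\|\mathbf z\|_1$ subject to $\mathbf{\Phi z}=\mathbf y$, or to a relaxed constraint in the noisy case. The appeal of the greedy approach is that it uses the full matrix only for one correlation per iteration, and that the number of iterations is governed by $K$.

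Guarantees of this kind have mostly relied on the restricted isometry property (RIP). Let $\delta_s$ be the smallest $\delta$ such that $\big|\|\mathbf{\Phi z}\|_2^2-\|\mathbf z\|_2^2\big|\le\delta\|\mathbf z\|_2^2$ for all $s$-sparse $\mathbf z$. Zhang [6] proved that OMP is stable after $30K$ iterations if $\delta_{31K}<1/3$. Wang, Kwon and Shim [1] pursued the same goal for gOMP, in order to put it on an equal footing with BP. The journal version [2] of their work proves stability after $\max\{K,\lfloor 8K/N\rfloor\}$ iterations, in place of the $\lceil10K/N\rceil$ announced in [1], under

$$\delta_{\max\{9,N+1\}K}\le 1/8.\tag{2}$$

Related results appear in [7]–[10]. They all impose quantitative independence on sets of columns larger than the support.

BP needs much less. Let $T$ be the support of $\mathbf x$. We call $\mathbf g\in\mathbb R^m$ a *$(\rho,\tau)$-certificate* for $\mathbf x$ if

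$$\mathbf\Phi_T'\mathbf g=\operatorname{sgn}(\mathbf x_T),\qquad\|\mathbf\Phi_{T^c}'\mathbf g\|_\infty\le\rho,\qquad\|\mathbf g\|_2\le\tau.\tag{3}$$

BP recovers $\mathbf x$ if and only if $\mathbf\Phi_T$ has full column rank and a certificate with $\rho<1$ exists [11], [12]. This condition concerns one signal only, and it holds in regimes that no known RIP analysis reaches [13]–[15]. Thus (2) does not settle whether greedy selection can match BP.

In this paper we show that it can, provided that the residual is no longer forced to be orthogonal to the selected columns. Throughout, the columns $\boldsymbol\phi_j$ of $\mathbf\Phi$ satisfy $\|\boldsymbol\phi_j\|_2\le1$, which can be arranged by scaling $\mathbf\Phi$ and $\mathbf y$ together.

For a list $S$, the normalized residual of gOMP maximizes $\langle\mathbf y,\mathbf u\rangle$ subject to $\|\mathbf u\|_2\le1$ and $\mathbf\Phi_S'\mathbf u=\mathbf 0$. We instead allow the correlations with selected columns to be as large as one, and we charge those close to one against a slowly growing budget. Fix $\eta\in(0,1)$ and put

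$$p(t)=\eta\,(|t|-1+\eta)_+,\qquad R_k=\frac\eta2\sqrt k,$$

$$\mathcal U_k(S)=\Big\{\mathbf u:\ \|\mathbf\Phi_S'\mathbf u\|_\infty\le1,\ \ \|\mathbf u\|_2^2+\sum_{j\in S}p(\langle\boldsymbol\phi_j,\mathbf u\rangle)\le R_k^2\Big\}.\tag{4}$$

The corresponding fitting criterion is the convex function

$$F_k(\mathbf w)=\max\Big\{\langle\mathbf u,\mathbf y-\mathbf{\Phi w}\rangle+\langle\mathbf c,\mathbf w\rangle:\ \|\mathbf c\|_\infty\le1,\ \ \|\mathbf u\|_2^2+\sum_{j=1}^np(c_j)\le R_k^2\Big\}.\tag{5}$$

We call the resulting algorithm *budgeted matching pursuit* (BuMP); see Table I. Ties are broken arbitrarily, and if fewer than $N$ indices remain, all of them are selected. We write $\mathbf x^k$ for the output after $k$ iterations.

**TABLE I. BuMP Algorithm**

| | | |
|---|---|---|
| **Input:** | $\mathbf\Phi$, $\mathbf y$, $\eta\in(0,1)$, $N\ge1$, number of iterations $f$. | |
| **Initialize:** | $T^0=\emptyset$. | |
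| **For** | $k=1,\dots,f$ **do** | |
| | $\mathbf u^k\in\arg\max\{\langle\mathbf y,\mathbf u\rangle:\mathbf u\in\mathcal U_k(T^{k-1})\}$. | **(Residual Update)** |
| | $\Lambda^k=$ the $N$ indices $j\notin T^{k-1}$ with largest $\lvert\langle\boldsymbol\phi_j,\mathbf u^k\rangle\rvert$. | **(Identification)** |
| | $T^k=T^{k-1}\cup\Lambda^k$. | **(Augmentation)** |
| **End** | | |
| **Output:** | $\mathbf x^f\in\arg\min\{F_f(\mathbf w):\operatorname{supp}(\mathbf w)\subseteq T^f\}$. | **(Estimation)** |

Our contributions are as follows.

1) In the noiseless scenario, suppose that BP recovers $\mathbf x$, with a $(\rho,\tau)$-certificate, and let $\eta<1-\rho$. Then $\mathbf x^k=\mathbf x$ as soon as
$$k>4K+4\tau^2/\eta^2.\tag{6}$$
For $K\ge8$ and $\tau^2\ge2K$, no deterministic algorithm that sees one most correlated column per iteration can improve on the order $K+\tau^2/(1-\rho)^2$.

2) In the noisy scenario, BuMP is stable under the same condition. Under the robust null space property, it satisfies the standard error bound of BP up to absolute constants, without knowing the noise level. No such theorem holds for gOMP.

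3) For a fixed signal, $O(K)$ iterations suffice with high probability in two benchmark settings. The first is Gaussian measurements at any fixed factor above the Donoho–Tanner threshold, with $K\le n/2$. The second is $O(K\log n)$ random rows of an orthogonal matrix with entries of size $O(1/\sqrt n)$.

Earlier work gives either a short run or the full range of BP. OMP succeeds in $K$ steps under Tropp's exact recovery condition [30], which is more restrictive than (3), and for a fixed signal with about $2K\ln n$ Gaussian measurements [4], [16]. Homotopy [17], polytope faces pursuit [18] and the inverse scale space method [19] are active-set methods for BP itself. We know of no bound like (6) for them, and the homotopy path can be exponentially long [20]. Fully corrective greedy methods [21] and restarted first-order methods under the null space property [22] have iteration bounds that grow with the required accuracy. When they are used to find the support, these bounds depend on the dynamic range of $\mathbf x$. To our knowledge, (6) is the first bound for greedy selection that covers every signal recovered by BP and depends only on $K$ and the certificate.

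The proof uses a strongly convex potential that responds to each new constraint. This idea is familiar from level methods [23] and totally corrective boosting [24]. The new ingredients are the charge $p$, which extracts a fixed gain from an arbitrarily small violation, and the growing budget, which removes the need to know $\|\mathbf x\|_1$.

Section II collects the tools and Section III states the results. Sections IV and V prove the recovery guarantees, Section VI proves the negative results, and Section VII concludes.

We use the following notation. For $S\subseteq\{1,\dots,n\}$, $S^c$ is its complement, and $\mathbf\Phi_S$ and $\mathbf z_S$ are the corresponding submatrix and subvector. A prime denotes transposition, and $t_+=\max\{t,0\}$. For an integer $s\ge0$, $\sigma_s(\mathbf z)=\min_{|S|\le s}\|\mathbf z_{S^c}\|_1$. We always assume $1\le K\le n$.

## II. Preliminaries

We first recall the exact condition for BP.

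*Lemma 2.1 ([11], [12, Theorem 4.30]):* A vector $\mathbf x$ with support $T$ is the unique minimizer of $\|\mathbf z\|_1$ subject to $\mathbf{\Phi z}=\mathbf{\Phi x}$ if and only if $\mathbf\Phi_T$ has full column rank and $\mathbf x$ has a $(\rho,\tau)$-certificate for some $\rho<1$ and some $\tau$.

The uniform theory of BP rests on the *robust null space property* (NSP) of order $K$ with constants $\rho\in(0,1)$ and $\tau$:

$$\|\mathbf z_S\|_1\le\rho\|\mathbf z_{S^c}\|_1+\tau\|\mathbf{\Phi z}\|_2\qquad\text{for all }\mathbf z\text{ and all }|S|\le K.\tag{7}$$

Under (7), if $\|\mathbf v\|_2\le\epsilon$, then BP with the constraint $\|\mathbf y-\mathbf{\Phi z}\|_2\le\epsilon$ has $\ell_1$-error at most [12, Theorem 4.19]

$$\frac{2(1+\rho)}{1-\rho}\sigma_K(\mathbf x)+\frac{4\tau}{1-\rho}\,\epsilon.\tag{8}$$

Testing (7) on random signs supported on $K$ indices shows that $\tau^2\ge K$.

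The next lemma links the two convex programs in Table I.

*Lemma 2.2:* For every $S$ and $k\ge0$,

$$\min_{\operatorname{supp}(\mathbf w)\subseteq S}F_k(\mathbf w)=\max_{\mathbf u\in\mathcal U_k(S)}\langle\mathbf y,\mathbf u\rangle,\tag{9}$$

and both extrema are attained. Moreover, for every $\mathbf w$ and every integer $0\le s\le k/4$,

$$F_k(\mathbf w)\ge\|\mathbf w\|_1-\eta\,\sigma_s(\mathbf w)+R_{k-4s}\|\mathbf y-\mathbf{\Phi w}\|_2.\tag{10}$$

*Proof:* See Appendix A. ∎

The following proposition says that one violated constraint is worth one unit of budget, however small the violation.

*Proposition 2.3:* Let $k\ge1$, $S\subseteq\tilde S$ and $j\in\tilde S\setminus S$. If $\mathbf a\in\mathcal U_k(S)$ satisfies $|\langle\boldsymbol\phi_j,\mathbf a\rangle|\ge1$, and if $\mathbf b\in\mathcal U_k(\tilde S)$, then

$$\tfrac12(\mathbf a+\mathbf b)\in\mathcal U_{k-1}(S).$$

*Proof:* See Appendix B. ∎

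## III. Recovery of Sparse Signals using BuMP

All guarantees for BuMP in this section hold for every $N\ge1$. They follow from one inequality, which assumes nothing about $\mathbf\Phi$ beyond the normalization of its columns.

*Theorem 3.1 (Comparison with $\ell_1$-minimization):* For every $\mathbf y\in\mathbb R^m$, every $k\ge0$ and every integer $0\le s\le k/4$,

$$\|\mathbf x^k\|_1-\eta\,\sigma_s(\mathbf x^k)+R_{k-4s}\|\mathbf y-\mathbf{\Phi x}^k\|_2\ \le\ \min_{\mathbf z\in\mathbb R^n}\big\{\|\mathbf z\|_1+R_k\|\mathbf y-\mathbf{\Phi z}\|_2\big\}.\tag{11}$$

The right-hand side is the optimal value of the square-root Lasso [25] over all $n$ columns. Standard greedy approximation bounds lose an amount proportional to the whole norm $\|\mathbf z\|_1$, which can hide the small entries of a signal. The additive loss in (11) is proportional only to the tail of the output, so any margin in the recovery condition of BP can absorb it.

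*Theorem 3.2 (Exact recovery):* Let $\mathbf x$ have support $T$ with $|T|=K$, and let $\mathbf y=\mathbf{\Phi x}$. Suppose that $\mathbf\Phi_T$ has full column rank and that $\mathbf x$ has a $(\rho,\tau)$-certificate. If $\eta<1-\rho$, then $T\subseteq T^k$ and $\mathbf x^k=\mathbf x$ for every $k>4K+4\tau^2/\eta^2$.

By Lemma 2.1, the theorem applies, for all sufficiently small $\eta$, to every nonzero signal that BP recovers.

*Theorem 3.3 (Stable recovery under measurement noise):* Let $\mathbf y=\mathbf{\Phi x}+\mathbf v$, and suppose that

$$\eta\le\frac{1-\rho}2,\qquad k\ge8K+\frac{16\tau^2}{\eta^2}.\tag{12}$$

Put $E=\frac2\eta\sigma_K(\mathbf x)+\sqrt k\,\|\mathbf v\|_2$.

1) Suppose that $\mathbf x$ has support $T$ with $|T|=K$ and has a $(\rho,\tau)$-certificate, and that the smallest singular value $\nu$ of $\mathbf\Phi_T$ is positive. Then
$$\|\mathbf\Phi(\mathbf x^k-\mathbf x)\|_2\le6\|\mathbf v\|_2,\qquad\|\mathbf x^k-\mathbf x\|_2\le(1+2/\nu)\sqrt k\,\|\mathbf v\|_2.$$

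2) If $\mathbf\Phi$ satisfies the robust NSP (7), then $\|\mathbf x^k-\mathbf x\|_1\le2E$ for every $\mathbf x\in\mathbb R^n$.

3) If (7) holds with $\sqrt K\|\mathbf z_S\|_2$ on its left-hand side, then also $\|\mathbf x^k-\mathbf x\|_2\le5E/\sqrt K$.

Take $\eta=(1-\rho)/2$ and the smallest $k$ allowed by (12). Since $\tau^2\ge K$ under (7), we have $\sqrt k=O(\tau/(1-\rho))$. Hence part 2) is the bound (8) up to absolute constants, with the actual noise norm in place of $\epsilon$. The square-root Lasso is known to adapt to the noise level in the same way [26].

We next consider two random ensembles. For a standard normal variable $\gamma$, let

$$J(\lambda)=K(1+\lambda^2)+(n-K)\,\mathbb E(|\gamma|-\lambda)_+^2,\qquad M(K,n)=\min_{\lambda\ge0}J(\lambda).\tag{13}$$

When $K/n$ is fixed and $n\to\infty$, $M(K,n)$ is the Donoho–Tanner threshold, at which BP passes from failure to success [13], [14]. The choice $\lambda^2=2\ln(n/K)$ gives $M(K,n)\le2K\ln(n/K)+2K$.

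*Corollary 3.4 (Gaussian measurements):* Let $K\le n/2$, $\xi\in(0,1]$ and $m\ge(1+\xi)M(K,n)$. Let $\mathbf\Phi$ have independent $\mathcal N(0,1/m)$ entries, and run BuMP on $(\mathbf\Phi/3,\mathbf y/3)$ with $\eta=\xi/8$. For each fixed $K$-sparse $\mathbf x$, with probability at least $1-2e^{-\xi^2m/2048}$,

$$\|\mathbf x^k-\mathbf x\|_2\le\sqrt{k/K}\,\|\mathbf v\|_2\qquad\text{for all }\mathbf v\text{ and all }k\ge10^5K/\xi^2.$$

*Proof:* See Appendix C. ∎

*Corollary 3.5 (Subsampled orthogonal matrices):* There is an absolute constant $C$ with the following property. Let $\mathbf H\in\mathbb R^{n\times n}$ satisfy $\mathbf H'\mathbf H=n\mathbf I$ and $|H_{ij}|\le\mu$. Let $\beta>0$, and let $\sqrt m\,\mathbf\Phi$ consist of $m\ge C(1+\beta)\mu^2K\ln n$ independent, uniformly chosen rows of $\mathbf H$. For each fixed $K$-sparse $\mathbf x$, with probability at least $1-C/n-e^{-\beta}$, BuMP run on $(\mathbf\Phi/\mu,\mathbf{\Phi x}/\mu)$ with $\eta=1/8$ returns $\mathbf x$ for all $k\ge C\mu^2K$.

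*Proof:* See Appendix D. ∎

To state the optimality of (6), we call an algorithm a *pursuit algorithm* if it works as follows. In each iteration it computes a vector $\mathbf u$ by an arbitrary deterministic rule from $\mathbf y$ and the columns received so far. It then receives the unselected column most correlated with $\mathbf u$, with ties going to the smallest index. OMP and BuMP with $N=1$ are examples.

*Theorem 3.6 (Lower bound):* Let $K\ge8$, $\rho\in(0,1)$, $\tau^2\ge K$, and

$$L=\left\lfloor\frac{\tau^2-K}{8(1-\rho)^2}\right\rfloor.$$

For every pursuit algorithm, there are a matrix with unit columns and a $K$-sparse signal with orthonormal support columns and a $(\rho,\tau)$-certificate, such that the algorithm needs at least $K+L$ iterations to select the support from noiseless measurements.

For $\tau^2\ge2K$, this matches Theorem 3.2 with $\eta=(1-\rho)/2$ up to an absolute factor. Finally, gOMP itself does not have the guarantees above.

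*Proposition 3.7 (Failure of gOMP under the NSP):* For every $\rho\in(0,1)$ and integer $A\ge1$, there is a constant $C_{\rho,A}$ with the following property. For all $K\ge2$ and $1\le N\le K$, some matrix with unit columns satisfies the robust NSP of order $AK$ with constants $\rho$ and $C_{\rho,A}\sqrt K$, and yet gOMP, given noiseless measurements of a certain $K$-sparse signal, reaches a zero residual without selecting any support index.

*Remark 1 (RIP):* If $\delta_{2K}<4/\sqrt{41}$, then after rescaling, the hypothesis of Theorem 3.3, part 3), holds with $\rho$ and $\tau/\sqrt K$ depending only on $\delta_{2K}$ [12, Theorem 6.13]. BuMP then achieves $\|\mathbf x^k-\mathbf x\|_2\le C\|\mathbf v\|_2$ for all $K$-sparse signals in $O(K)$ iterations. Unlike (2), this condition does not become stronger as $N$ grows.

*Remark 2 (Cost):* An iteration uses one product with $\mathbf\Phi'$ and one second-order cone program. The vector $\mathbf u^k$ can be sought in the span of $\mathbf y$ and the selected columns, so this program has $O(Nk)$ variables and constraints, independently of $m$ and $n$. It is nevertheless more expensive than a least squares update. Our iteration bounds also do not decrease with $N$. The constant in Corollary 3.4 is not optimized, and that bound is below $n$ only when $K/n$ is small.

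*Remark 3 (Inexact solutions):* The theorems assume that the convex programs are solved exactly. If each is solved by a feasible point within $\varepsilon$ of the optimal value, then (11) holds with $(k+1)\varepsilon$ added on the right; see Section IV-C. Higher accuracy therefore requires no further products with $\mathbf\Phi'$.

*Remark 4 (Unknown margin):* In the noiseless scenario, $\rho$ need not be known. Run copies of BuMP with $\eta=2^{-l}$, $l\ge1$, so that copy $l$ has made $\lfloor t/(2l^2)\rfloor$ iterations at time $t$. This uses at most $t$ iterations in total. Let $l$ be the smallest integer with $2^{-l}<1-\rho$. By Theorem 3.2, the union of the lists contains $T$ at time $O\big(l^2(K+\tau^2/(1-\rho)^2)\big)$. From then on, BP restricted to this union returns $\mathbf x$.

## IV. Proof of Theorem 3.1

### A. Sketch of Proof

Fix $\mathbf z\in\mathbb R^n$ and put

$$V_k=\max_{\mathbf u\in\mathcal U_k(T^k)}\langle\mathbf y,\mathbf u\rangle,\qquad L_k=\|\mathbf z\|_1+R_k\|\mathbf y-\mathbf{\Phi z}\|_2.$$

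By (9), $F_k(\mathbf x^k)=V_k$. In view of (10), it suffices to prove

$$V_k\le L_k\qquad\text{for all }k\ge0.\tag{14}$$

We use induction on $k$. If no column has correlation above one with $\mathbf u^k$, then (14) follows from weak duality. Otherwise, the newly selected column offsets the increase of the budget, so that $V_k\le V_{k-1}$.

### B. Proof of (14)

Since $\mathcal U_0(\emptyset)=\{\mathbf 0\}$, we have $V_0=0\le L_0$. Let $k\ge1$, and let $\mathbf b\in\mathcal U_k(T^k)$ attain $V_k$. Since $p\ge0$, we have $\mathcal U_k(T^k)\subseteq\mathcal U_k(T^{k-1})$, and hence

$$\langle\mathbf y,\mathbf u^k\rangle\ge\langle\mathbf y,\mathbf b\rangle=V_k.\tag{15}$$

First, suppose that $\|\mathbf\Phi'\mathbf u^k\|_\infty\le1$. Since $\|\mathbf u^k\|_2\le R_k$,

$$V_k\le\langle\mathbf y,\mathbf u^k\rangle=\langle\mathbf z,\mathbf\Phi'\mathbf u^k\rangle+\langle\mathbf y-\mathbf{\Phi z},\mathbf u^k\rangle\le L_k.\tag{16}$$

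Next, suppose that $\|\mathbf\Phi'\mathbf u^k\|_\infty>1$. All correlations on $T^{k-1}$ are at most one in magnitude, so the identification step selects some $j\notin T^{k-1}$ with $|\langle\boldsymbol\phi_j,\mathbf u^k\rangle|>1$. Proposition 2.3, with $S=T^{k-1}$, $\tilde S=T^k$ and $\mathbf a=\mathbf u^k$, gives $\frac12(\mathbf u^k+\mathbf b)\in\mathcal U_{k-1}(T^{k-1})$. By (15) and the induction hypothesis,

$$V_k\le\big\langle\mathbf y,\tfrac12(\mathbf u^k+\mathbf b)\big\rangle\le V_{k-1}\le L_{k-1}\le L_k.\tag{17}$$

This proves (14) and the theorem. ∎

### C. Inexact Solutions

In the setting of Remark 3, (15) becomes $\langle\mathbf y,\mathbf u^k\rangle\ge V_k-\varepsilon$. Then (16) gives $V_k\le L_k+\varepsilon$, and (17) gives $V_k\le V_{k-1}+\varepsilon/2$. By induction, $V_k\le L_k+k\varepsilon$. The estimation step adds at most one more $\varepsilon$.

## V. Proof of Theorems 3.2 and 3.3

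Once (11) is available, the standard error analysis of BP [12, Chapter 4] applies with small changes.

### A. An Inequality for the Error

Let $k\ge4K$ and $\mathbf h=\mathbf x^k-\mathbf x$. Let $T$ index $K$ largest entries of $\mathbf x$ in magnitude. Choose $\boldsymbol\theta\in\{-1,1\}^T$ with $\langle\boldsymbol\theta,\mathbf x_T\rangle=\|\mathbf x_T\|_1$, and put

$$\psi(\mathbf h)=\langle\boldsymbol\theta,\mathbf h_T\rangle+(1-\eta)\|\mathbf h_{T^c}\|_1.$$

Since $\sigma_K(\mathbf x^k)\le\|\mathbf x^k_{T^c}\|_1$,

$$\|\mathbf x^k\|_1-\eta\,\sigma_K(\mathbf x^k)\ge\|\mathbf x^k_T\|_1+(1-\eta)\|\mathbf x^k_{T^c}\|_1\ge\|\mathbf x_T\|_1+\psi(\mathbf h)-\sigma_K(\mathbf x).$$

Also, $\|\mathbf y-\mathbf{\Phi x}^k\|_2\ge\|\mathbf{\Phi h}\|_2-\|\mathbf v\|_2$. We insert these bounds in (11) with $s=K$ and $\mathbf z=\mathbf x$. Using $R_k+R_{k-4K}\le\eta\sqrt k$, we obtain

$$\psi(\mathbf h)+R_{k-4K}\|\mathbf{\Phi h}\|_2\le2\sigma_K(\mathbf x)+\eta\sqrt k\,\|\mathbf v\|_2=\eta E.\tag{18}$$

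Under each of the hypotheses of the two theorems,

$$\langle\boldsymbol\theta,\mathbf h_T\rangle\ge-\rho\|\mathbf h_{T^c}\|_1-\tau\|\mathbf{\Phi h}\|_2.\tag{19}$$

For a certificate $\mathbf g$, this follows from $\langle\boldsymbol\theta,\mathbf h_T\rangle=\langle\mathbf g,\mathbf{\Phi h}\rangle-\langle\mathbf\Phi_{T^c}'\mathbf g,\mathbf h_{T^c}\rangle$. Under (7), it follows from $\langle\boldsymbol\theta,\mathbf h_T\rangle\ge-\|\mathbf h_T\|_1$. The hypothesis of part 3) implies (7) by the Cauchy–Schwarz inequality. Combining (18) and (19) gives

$$(1-\eta-\rho)\|\mathbf h_{T^c}\|_1+(R_{k-4K}-\tau)\|\mathbf{\Phi h}\|_2\le\eta E.\tag{20}$$

### B. Proof of Theorem 3.2

Here $E=0$. The assumptions $\eta<1-\rho$ and $k>4K+4\tau^2/\eta^2$ make both coefficients in (20) positive. Thus $\mathbf h_{T^c}=\mathbf 0$ and $\mathbf\Phi_T\mathbf h_T=\mathbf 0$, so $\mathbf h=\mathbf 0$. Since $\mathbf x^k$ is supported on $T^k$, we also have $T\subseteq T^k$. ∎

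### C. Proof of Theorem 3.3

By (12), we have $1-\eta-\rho\ge\eta$, $R_{k-4K}\ge2\tau$ and $R_{k-4K}\ge\eta\sqrt{k/8}$. Hence (20) yields

$$\eta\|\mathbf h_{T^c}\|_1+\tfrac12R_{k-4K}\|\mathbf{\Phi h}\|_2\le\eta E.\tag{21}$$

In particular,

$$\|\mathbf h_{T^c}\|_1\le E,\qquad\|\mathbf{\Phi h}\|_2\le6E/\sqrt k,\qquad\tau\|\mathbf{\Phi h}\|_2\le\eta E.\tag{22}$$

In part 1), $E=\sqrt k\|\mathbf v\|_2$, which gives the first claim. A certificate has norm at least one, so $\tau\ge1$ and $k\ge36$. Therefore

$$\nu\|\mathbf h_T\|_2\le\|\mathbf{\Phi h}\|_2+\|\mathbf h_{T^c}\|_1\le2E,$$

and the second claim follows from $\|\mathbf h\|_2\le\|\mathbf h_T\|_2+\|\mathbf h_{T^c}\|_1$.

In part 2), (7) gives $\|\mathbf h\|_1\le(1+\rho)\|\mathbf h_{T^c}\|_1+\tau\|\mathbf{\Phi h}\|_2$. This is at most $2/\eta$ times the left-hand side of (21), and hence at most $2E$.

In part 3), let $S$ index $K$ largest entries of $\mathbf h$. By part 2) and (22),

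$$\sqrt K\|\mathbf h_S\|_2\le\rho\|\mathbf h\|_1+\tau\|\mathbf{\Phi h}\|_2\le3E.$$

Moreover, $\|\mathbf h_{S^c}\|_2^2\le\|\mathbf h_{S^c}\|_\infty\|\mathbf h\|_1\le\|\mathbf h\|_1^2/K\le4E^2/K$. Adding the two bounds completes the proof. ∎

## VI. Proof of Theorem 3.6 and Proposition 3.7

### A. Proof of Theorem 3.6

We build the matrix while the algorithm runs, in the manner of a resisting oracle [27]. Let $n=K+L$ and $m=K+2L$, and fix $\mathbf y\in\mathbb R^m$ with $\|\mathbf y\|_2^2=1/K$. Put $b=\sqrt{1-(2-\rho)^2/K}$, so that $b^2\ge1/2$.

For $l=1,\dots,L$, let $\mathbf u^l$ be the $l$-th vector computed by the algorithm. Choose a unit vector $\mathbf e_l$ orthogonal to $\mathbf y$, to $\mathbf u^1,\dots,\mathbf u^l$, and to $\mathbf e_1,\dots,\mathbf e_{l-1}$. Return the unit column

$$\boldsymbol\phi_l=(2-\rho)\mathbf y+b\,\mathbf e_l.$$

Afterwards, choose a $(K-1)$-dimensional subspace $Z$ orthogonal to $\mathbf y$ and to all $\mathbf u^l$ and $\mathbf e_l$ with $l\le L$. Let $T=\{L+1,\dots,L+K\}$. Since $\|\mathbf y\|_2^2=1/K$, the space $Z\oplus\operatorname{span}(\mathbf y)$ has an orthonormal basis $\{\boldsymbol\phi_i\}_{i\in T}$ whose average is $\mathbf y$. Then $\langle\boldsymbol\phi_i,\mathbf y\rangle=1/K$, so $\boldsymbol\phi_i-\mathbf y\in Z$. Let $\mathbf x$ equal $1/K$ on $T$ and zero elsewhere, so that $\mathbf{\Phi x}=\mathbf y$.

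The returned columns are the correct answers for this matrix. Indeed, for $l\le j\le L$ and $i\in T$,

$$\langle\boldsymbol\phi_j,\mathbf u^l\rangle=(2-\rho)\langle\mathbf y,\mathbf u^l\rangle,\qquad\langle\boldsymbol\phi_i,\mathbf u^l\rangle=\langle\mathbf y,\mathbf u^l\rangle.$$

Thus $l$ is the smallest unselected index of maximal correlation in iteration $l$. The first $L$ iterations miss $T$, and at least $K$ more are required.

Finally, let

$$\mathbf g=K\mathbf y-\frac{2(1-\rho)}b\sum_{l=1}^L\mathbf e_l.$$

Then $\langle\boldsymbol\phi_i,\mathbf g\rangle=1$ for $i\in T$, and $\langle\boldsymbol\phi_l,\mathbf g\rangle=\rho$ for $l\le L$. Also, $\|\mathbf g\|_2^2\le K+8(1-\rho)^2L\le\tau^2$. Hence $\mathbf g$ is a $(\rho,\tau)$-certificate. ∎

### B. Proof of Proposition 3.7

Let $L$ be the smallest multiple of $N$ with $L\ge2Ke^{6A/\rho}$. Put $n=L+K\le2K(e^{6A/\rho}+1)$ and $T=\{L+1,\dots,n\}$. Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^n$, and let $\bar{\mathbf e}$ be the average of $\mathbf e_i$ over $i\in T$. Define

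$$\mathbf y=\sum_{j=1}^L\frac{\mathbf e_j}{K+j},\qquad\boldsymbol\phi_j=\mathbf e_j\ \ (j\le L),\qquad\boldsymbol\phi_i=\frac{\mathbf y}3+b(\mathbf e_i-\bar{\mathbf e})\ \ (i\in T),$$

where $b>0$ makes $\boldsymbol\phi_i$ a unit vector. Since $\|\mathbf y\|_2^2\le1/K$ and $\|\mathbf e_i-\bar{\mathbf e}\|_2^2=1-1/K$, we have $b\ge1$. The signal equal to $3/K$ on $T$ and zero elsewhere has measurements $\mathbf y$.

Suppose that gOMP has selected $\{1,\dots,l\}$, where $l<L$ is a multiple of $N$. Its residual is $\mathbf y$ with the first $l$ entries set to zero. Each support column has correlation

$$\frac13\sum_{j=l+1}^L\frac1{(K+j)^2}\le\frac1{3(K+l)}.$$

The columns $l+1,\dots,l+N$ have correlations at least $1/(K+l+N)\ge1/(2(K+l))$, so they are selected next. By induction, gOMP selects $\{1,\dots,L\}$, at which point its residual is zero.

It remains to verify the NSP. The vector $\mathbf q=\bar{\mathbf e}-\mathbf y/3$ satisfies $\mathbf{\Phi q}=\mathbf 0$, $\|\mathbf q\|_\infty\le1/K$ and

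$$\|\mathbf q\|_1\ge\frac13\ln\frac L{2K}\ge\frac{2A}\rho.$$

Hence $\|\mathbf q_S\|_1\le A\le\rho\|\mathbf q_{S^c}\|_1$ whenever $|S|\le AK$. Write an arbitrary $\mathbf z$ as $t\mathbf q+\mathbf w$ with $t=\sum_{i\in T}z_i$. Then $\sum_{i\in T}w_i=0$, so

$$\|\mathbf{\Phi z}\|_2^2=\|\mathbf w_{T^c}\|_2^2+b^2\|\mathbf w_T\|_2^2\ge\|\mathbf w\|_2^2.$$

It follows that

$$\|\mathbf z_S\|_1\le\rho\|t\mathbf q_{S^c}\|_1+\|\mathbf w_S\|_1\le\rho\|\mathbf z_{S^c}\|_1+\|\mathbf w\|_1\le\rho\|\mathbf z_{S^c}\|_1+\sqrt n\,\|\mathbf{\Phi z}\|_2.$$

This is the claim with $C_{\rho,A}^2=2(e^{6A/\rho}+1)$. ∎

## VII. Conclusion

The gap between gOMP and BP persists even under a strong null space property, but it is not inherent in greedy selection. After the orthogonality constraint is relaxed as in (4), the same identification step recovers every signal that BP recovers, given a sufficiently small $\eta$. The number of iterations is controlled by the sparsity and the dual certificate, and its order is optimal in the model and range of Theorem 3.6. It remains open whether the same guarantee can be reached with a bounded number of least squares solves per iteration.

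## Appendix A: Proof of Lemma 2.2

Let $\mathcal C$ be the set of pairs $(\mathbf u,\mathbf c)$ admitted in (5). It is compact and convex, and it contains the origin.

To prove (10), put $c_j=\operatorname{sgn}(w_j)$ on $\min\{s,n\}$ largest entries of $\mathbf w$, and $c_j=(1-\eta)\operatorname{sgn}(w_j)$ elsewhere. Then $\langle\mathbf c,\mathbf w\rangle=\|\mathbf w\|_1-\eta\sigma_s(\mathbf w)$ and $\sum_jp(c_j)\le\eta^2s$. Take $\mathbf u$ of norm $R_{k-4s}$ aligned with $\mathbf y-\mathbf{\Phi w}$. Since $R_{k-4s}^2+\eta^2s=R_k^2$, this pair lies in $\mathcal C$, and (10) follows.

In particular, $F_k(\mathbf w)\ge(1-\eta)\|\mathbf w\|_1$. As $F_k$ is continuous, the minimum in (9) is attained. The maximum is attained by compactness. The objective in (5) is affine in $\mathbf w$ and linear in $(\mathbf u,\mathbf c)$, so the minimax theorem gives

$$\min_{\operatorname{supp}(\mathbf w)\subseteq S}F_k(\mathbf w)=\max_{(\mathbf u,\mathbf c)\in\mathcal C}\ \inf_{\mathbf w_S}\big\{\langle\mathbf y,\mathbf u\rangle+\langle\mathbf c_S-\mathbf\Phi_S'\mathbf u,\mathbf w_S\rangle\big\}.$$

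The infimum equals $\langle\mathbf y,\mathbf u\rangle$ if $\mathbf c_S=\mathbf\Phi_S'\mathbf u$, and $-\infty$ otherwise. Since $p\ge0$ and $p(0)=0$, a vector $\mathbf u$ belongs to such a pair in $\mathcal C$ exactly when $\mathbf u\in\mathcal U_k(S)$. This proves (9). ∎

## Appendix B: Proof of Proposition 2.3

The midpoint satisfies the constraint $\|\mathbf\Phi_S'\mathbf u\|_\infty\le1$ by convexity. Put

$$Q(\mathbf u)=\|\mathbf u\|_2^2+\sum_{i\in S}p(\langle\boldsymbol\phi_i,\mathbf u\rangle),\qquad d=\|\mathbf a-\mathbf b\|_2.$$

Since $\|\boldsymbol\phi_j\|_2\le1$, we have $|\langle\boldsymbol\phi_j,\mathbf b\rangle|\ge1-d$, and hence $p(\langle\boldsymbol\phi_j,\mathbf b\rangle)\ge\eta(\eta-d)$. This term is charged to $\mathbf b$ in $\mathcal U_k(\tilde S)$ but does not appear in $Q$. Therefore

$$Q(\mathbf a)\le R_k^2,\qquad Q(\mathbf b)\le R_k^2-\eta(\eta-d).$$

By the parallelogram law and the convexity of $p$,

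$$\begin{aligned}Q\Big(\frac{\mathbf a+\mathbf b}2\Big)&\le\frac{Q(\mathbf a)+Q(\mathbf b)}2-\frac{d^2}4\\&\le R_k^2-\frac{\eta(\eta-d)}2-\frac{d^2}4\\&=R_k^2-\frac{\eta^2}4-\frac{(\eta-d)^2}4\ \le\ R_{k-1}^2.\end{aligned}$$

This proves the proposition. ∎

## Appendix C: Proof of Corollary 3.4

We bound the left-hand side of (18) from below by a Gaussian comparison, as in the analysis of the square-root Lasso in [29]. We may assume $m\ge16/\xi$, since otherwise the stated probability bound is negative.

*1) Choice of a scale.* Let $\lambda_0$ be the largest solution of $J(\lambda)=m/(1+\xi)$. Then the derivative of $J$ at $\lambda_0$ is nonnegative. With $a(t)=\mathbb E(|\gamma|-t)_+$, this means

$$K\lambda_0\ge(n-K)\,a(\lambda_0).\tag{23}$$

Since $n-K\ge K$, we get $\lambda_0\ge a(\lambda_0)\ge\sqrt{2/\pi}-\lambda_0$, so $\lambda_0^2\ge1/(2\pi)$.

For $t,u>0$ we have $\mathbb P(|\gamma|>t+u)\le e^{-tu}\,\mathbb P(|\gamma|>t)$. Integrating over $u$ gives $a(t)\le\mathbb P(|\gamma|>t)/t$. Hence

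$$\mathbb E(|\gamma|-\lambda_0)_+^2=2\int_{\lambda_0}^\infty a(t)\,dt\le\frac{2a(\lambda_0)}{\lambda_0}.$$

Together with (23), this yields $K\lambda_0^2\le J(\lambda_0)\le K(3+\lambda_0^2)\le20K\lambda_0^2$. Put $\lambda=\lambda_0/(1-\eta)$ and $\tau=\sqrt m/\lambda$. Since $1\le(1-\eta)^2(1+\xi)\le2$,

$$K\le\tau^2\le40K.\tag{24}$$

*2) Column norms.* The inequality $(u+t)^2/2\le u^2+t^2$ gives $a(t)\ge e^{-t^2}/\sqrt{2\pi}$. By (23) and $m\ge K(1+\lambda_0^2)$,

$$n\le2(n-K)\le2\sqrt{2\pi}\,K\lambda_0e^{\lambda_0^2}\le me^m.$$

Each column of $\mathbf\Phi$ has norm above $3$ with probability at most $e^{-2m}$. Thus all columns of $\mathbf\Phi/3$ have norm at most one, except with probability at most $me^{-m}\le e^{-m/2}$.

*3) Gaussian comparison.* Let $\mathbf G=\sqrt m\,\mathbf\Phi$, let $\psi$ be as in Section V-A, and put

$$Z=\min_{\|\mathbf h\|_2=1}\big\{\|\mathbf{Gh}\|_2+\lambda\psi(\mathbf h)\big\}.$$

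Gordon's comparison inequality [28, Lemma 3.1], in expectation form, states that

$$\mathbb EZ\ge\mathbb E\|\boldsymbol\zeta\|_2+\mathbb E\min_{\|\mathbf h\|_2=1}\big\{\langle\boldsymbol\gamma,\mathbf h\rangle+\lambda\psi(\mathbf h)\big\},$$

where $\boldsymbol\zeta\in\mathbb R^m$ and $\boldsymbol\gamma\in\mathbb R^n$ are standard Gaussian vectors. By the Cauchy–Schwarz inequality, the last minimum is at least $-D$, where

$$D^2=\sum_{i\in T}(\gamma_i+\lambda\theta_i)^2+\sum_{i\notin T}(|\gamma_i|-\lambda_0)_+^2.$$

We have $\mathbb ED^2\le J(\lambda_0)/(1-\eta)^2$. Since $(1+\xi)^{-1/2}\le1-\xi/4\le(1-\xi/8)^2$, it follows that $\mathbb ED\le(1-\xi/8)\sqrt m$. Also, $\mathbb E\|\boldsymbol\zeta\|_2\ge\sqrt m-1/(2\sqrt m)$. Therefore $\mathbb EZ\ge3\xi\sqrt m/32$.

The variable $Z$ is a $1$-Lipschitz function of $\mathbf G$. By Gaussian concentration, $Z\ge\xi\sqrt m/16$ except with probability at most $e^{-\xi^2m/2048}$. On this event, by homogeneity,

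$$\psi(\mathbf h)+\tau\|\mathbf{\Phi h}\|_2\ge\frac{\xi\tau}{16}\|\mathbf h\|_2\qquad\text{for all }\mathbf h.\tag{25}$$

*4) Conclusion.* For $k\ge10^5K/\xi^2$, we have $R_{k-4K}^2\ge360K\ge9\tau^2$. We apply (18) to the data $(\mathbf\Phi/3,\mathbf y/3)$, and then use (24) and (25). This gives

$$\frac{\xi\sqrt K}{16}\|\mathbf x^k-\mathbf x\|_2\le\frac{\xi\sqrt k}{24}\|\mathbf v\|_2,$$

which implies the claim. ∎

## Appendix D: Proof of Corollary 3.5

If $\mathbf x=\mathbf 0$, the claim follows from (11). Otherwise, let $T=\operatorname{supp}(\mathbf x)$ and $\boldsymbol\theta=\operatorname{sgn}(\mathbf x_T)$. Candès and Plan [15] show that the following hold with the stated probability (see also the proof of [12, Theorem 12.22]). First,

$$\|(\mathbf\Phi_T'\mathbf\Phi_T)^{-1}\|_{2\to2}\le2,\qquad\max_{j\notin T}\|\mathbf\Phi_T'\boldsymbol\phi_j\|_2\le1.$$

Second, for an absolute constant $C_0$, there is a vector $\mathbf w$ with

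$$\|\mathbf w\|_2\le C_0\sqrt K,\qquad\|\mathbf\Phi_T'\mathbf w-\boldsymbol\theta\|_2\le\tfrac14,\qquad\|\mathbf\Phi_{T^c}'\mathbf w\|_\infty\le\tfrac14.$$

Put $\mathbf g=\mathbf w+\mathbf\Phi_T(\mathbf\Phi_T'\mathbf\Phi_T)^{-1}(\boldsymbol\theta-\mathbf\Phi_T'\mathbf w)$. Then $\mathbf\Phi_T'\mathbf g=\boldsymbol\theta$, $\|\mathbf\Phi_{T^c}'\mathbf g\|_\infty\le3/4$ and $\|\mathbf g\|_2\le(C_0+1)\sqrt K$.

The columns of $\mathbf\Phi/\mu$ have norm at most one, and $\mu\mathbf g$ is a $\big(3/4,\,(C_0+1)\mu\sqrt K\big)$-certificate for this matrix. Since $\mu\ge1$, Theorem 3.2 with $\eta=1/8$ completes the proof. ∎
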